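# A LAGRANGE MULTIPLIER METHOD FOR PARTITIONABLE MIN-MAX PROBLEMS WITHOUT MIXED STRATEGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pearsall gave sufficient multiplier conditions for constrained min-max problems in which the maximizing player's resource limits hold only in expectation. For problems that partition into cells with nonnegative payoffs and resource uses, we give conditions under which the limits hold in every play. They require no convexity and are both necessary and sufficient, up to an arbitrarily small tolerance in the payoff and in all but one of the maximizing player's resource levels.

For finite cells, one defense budget and a fixed number $k$ of offense resources, the conditions yield a polynomial-time method. If $r\ge1$ resource levels are exact and the rest are allowed a tolerance, its defense is within a factor $r+\varepsilon$ of optimal. No factor below $r$ is possible unless P = NP. If all levels are exact, each cell's defenses are ordered by strength, and each cell has at most $n$ tactics (classes of strategies with a common most heavily used resource), the factor falls to $(1+o(1))k^{n/(n+1)}$ as $k\to\infty$. Assuming P ≠ NP, this is optimal to within $2^{1/(n+1)}+o(1)$, and asymptotically optimal under the Unique Games Conjecture.

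## I. INTRODUCTION

In a constrained min-max problem a defender commits limited resources, and an attacker, having seen the deployment, spends his own resources to do the greatest damage. The usual applications divide into cells, such as cities, that are linked only by the two players' resource limits. Lagrange multipliers are attractive because they allow the cells to be treated one at a time.

Everett [6] and Pugh [15] introduced multiplier methods for such allocations, and Owen [13] used duality to remove the inner maximization. Pearsall [14] obtained a fail-safe method by letting the attacker mix his tactics. His theorem has three limitations. It concerns a relaxed problem, in which the arsenal may be exceeded in any one play. Its conditions are only sufficient and may have no solution. It also needs concavity, and in its working form differentiability and quasi-convexity.

The closest later work concerns *packing interdiction*, where each cell offers a single attack that the defender may pay to forbid. Caprara, Carvalho, Lodi and Woeginger [2] showed that this case is $\Sigma_2^p$-hard with one resource for each player. With $k$ offense resources and a fixed number of defense budgets, Chen, Wu and Zhang [3] found a defense within a factor $k+\varepsilon$ of optimal, and excluded factors below $4/3$ for $k\ge2$. Dinitz and Gupta [4] studied a fractional attacker. Weninger [19] gave an approximation scheme for what is, in this special case, Pearsall's relaxed problem, and deduced a faster method with factor $k+1+\varepsilon$.

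We return to Pearsall's general cells, in which both players have arbitrary menus of strategies, and we do not relax the problem. Section II states the assumptions. Section III derives multiplier conditions that are necessary and sufficient up to a tolerance. The remaining results concern finite cells and one defense budget. Section IV turns the conditions into a fail-safe method with factor $r+\varepsilon$, where $r$ is the number of offense resource levels held exact. Section V obtains the factor $(1+o(1))k^{n/(n+1)}$ for ordered defenses and $n$ tactics. Section VI gives the lower bounds, and Section VII returns to the ABM/shelter problem.

## II. THE CONSTRAINED MIN-MAX PROBLEM (WITHOUT MIXED STRATEGIES)

Let $h=1,\dots,m$ index the cells. For each cell we denote:

- $S^h$, the set of the attacker's strategies $X^h$;
- $T^h$, the set of the defender's strategies $Y^h$;
- $H^h(X^h,Y^h)$, the payoff;
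- $C^h(X^h)$, the $k$-vector of offense resources used;
- $B^h(Y^h)$, the cost of the defense.

An *attack* $X$ or a *defense* $Y$ selects one strategy in each cell. The totals over cells are $H(X,Y)$, $C(X)$ and $B(Y)$. An attack is feasible if $C(X)\le c$, and a defense is feasible if $B(Y)\le b$. Vectors are rows, and an apostrophe marks a transpose. The problem is to find a feasible defense that minimizes

$$F(Y)=\max\{H(X,Y)\mid C(X)\le c\}.$$

We assume throughout:

1. $H^h\ge0$ and $C^h\ge0$. Each cell has a null strategy $0$, which uses nothing and pays nothing.
2. Units are chosen so that $c=(1,\dots,1)$, and every strategy satisfies $C^h(X^h)\le c$. Other strategies could never be played.
3. For each $Y^h$, the set of vectors $(H^h(X^h,Y^h),C^h(X^h))$, $X^h\in S^h$, is compact.

From Section IV onward we also assume:

4. The sets $S^h$ and $T^h$ are finite, the data are given as tables of rational numbers, $B^h$ and $b$ are scalars, and some defense is feasible.

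"Polynomial time" refers to the size of these tables, with $k$ and the accuracy held fixed.

In the methods of Everett and Pearsall the resource levels are an output of the computation. We allow a much smaller latitude. Call the first $r\ge1$ resources *rigid* and the others *elastic*. Let $F_a(Y)$ be the greatest payoff when each rigid resource is limited to $1$ and each elastic resource to $1+a$. Let $v_a$ be the least value of $F_a$ over feasible defenses, and put $v=v_0$. When $r=k$, we have $F_a=F$ and $v_a=v$.

Pearsall's conditions need not be solvable even for his relaxed problem. Take two defenses and two tactics that use no resources, and let tactic $j$ pay $1$ against defense $j$ and $0$ otherwise. The value is $1$. Yet any fixed mixture of tactics pays at most $1/2$ against some defense, so his Conditions 2 and 3a cannot hold together. For the relaxed problem, ordinary duality repairs this: one replaces the average over tactics in his Condition 3a by a maximum. Without mixing there is a duality gap, and a different device is needed.

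We shall repeatedly use a form of the Shapley–Folkman lemma [18].

**Rounding Lemma.** *Give each cell a finitely supported distribution over its options, and let $f_0,\dots,f_q$ be quantities that add over cells. There are distributions, supported within the old supports, that preserve the expectations of $f_1,\dots,f_q$, do not increase that of $f_0$, and are point masses in all but $q$ cells.*

To see this, minimize the expectation of $f_0$ subject to the $m+q$ linear equations. A basic solution has at most $m+q$ positive variables, and every cell needs one.

## III. NECESSARY AND SUFFICIENT CONDITIONS TO WITHIN A TOLERANCE

In this section $r=1$. Fix a trial payoff $z>0$ and an integer $N\ge4$, and put

$$\eta=(2N)^{-k-1},\qquad \gamma=\eta/N .$$

A strategy is *small* against $Y^h$ if it pays at most $\eta z$. Multipliers will be applied to small strategies only. For $V\ge0$ define

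$$\hat H^h(V,Y^h)=\max\{H^h(X^h,Y^h)-V\,C^h(X^h)'\mid X^h\text{ small against }Y^h\}.$$

Then $0\le\hat H^h\le\eta z$.

The other strategies are sorted by type. A *type* is a vector $\tau=(a,q_2,\dots,q_k)$ in which $a$ is a multiple of $\gamma z$ in $[\eta z,z]$ and each $q_i$ is a multiple of $\gamma$ in $[0,1]$. A strategy *serves* $\tau$ if it pays at least $a$ and uses at most $q_i$ of each resource $i\ge2$. Let $\lambda^h(\tau,Y^h)$ be the least use of resource 1 by a strategy in cell $h$ that serves $\tau$, or $\infty$ if there is none.

Finally, let $K$ be a set of *key cells* with their defenses specified. A *profile* is an integer vector $j$ with $0\le j_1\le N$ and $0\le j_i\le N+3$ for $i\ge2$. There are at most $(2N)^k$ profiles. A profile is *attainable* if some attack confined to $K$ pays at least $j_1z/N$, uses at most $1$ of resource 1, and uses at most $j_i/N$ of each resource $i\ge2$. If $u_j$ is the least use of resource 1 by such an attack, put

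$$c_j=\Bigl(1-u_j,\ \frac{N+3-j_2}{N},\ \dots,\ \frac{N+3-j_k}{N}\Bigr).$$

The conditions on a defense $Y$, with allowance $e\ge0$, are:

1. No single cell strategy pays more than $z$ against $Y$. Nor does any attack confined to $K$ that uses at most $1$ of resource 1 and at most $1+3/N$ of each other resource.

2. For each type $\tau$ and each $h\notin K$, at least $1/\gamma$ key cells $g$ satisfy
$$\lambda^g(\tau,Y^g)\le\lambda^h(\tau,Y^h).$$

3. Each attainable profile $j$ has a multiplier vector $V_j\ge0$ such that
$$\Phi_j(Y):=\frac{j_1z}{N}+V_jc_j'+\sum_{h\notin K}\hat H^h(V_j,Y^h)\le z+e .$$

**Theorem 1.** *Let Assumptions 1–3 hold, with $r=1$.*

*(a) If $F_{3/N}(Y)\le z$, then Conditions 1–3 hold with $e=z/(2N)$ for some set $K$ of at most $(2/\gamma)^{k+1}$ cells.*

*(b) If Conditions 1–3 hold, then $F(Y)\le z+e+5z/N$.*

The numbers of key cells and of multipliers are thus bounded independently of $m$.

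Singling out the lightest items of each profit class, and listing a few residual capacities, are devices of Chen, Wu and Zhang [3]. In their problem these determine the defender's action on all large items. A general cell can offer large and small strategies together, so its defense cannot be determined in that way. Condition 2 only restricts the defense, and an exchange argument shows that the restriction is enough.

*Proof of (a).* Condition 1 is immediate. If $m\le1/\gamma$, let every cell be a key cell. Otherwise take, for each type, $1/\gamma$ cells with the smallest values of $\lambda^h(\tau,Y^h)$. This gives Condition 2 and the bound on $|K|$.

Fix an attainable profile $j$. Let $\mathcal C$ be the convex hull of the vectors (payoff, resource use) of attacks that are confined to the cells outside $K$ and use only small strategies. This set is compact.

Take $(p,u)\in\mathcal C$ with $u\le c_j$. Apply the Rounding Lemma, preserving the $k$ resource uses and not decreasing the payoff. Then play the null strategy in the at most $k$ cells that remain mixed. The resulting attack uses at most $c_j$ and pays at least $p-k\eta z$. Join it to the attack on $K$ that defines $u_j$. The combined attack respects the limits in the definition of $F_{3/N}$, so

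$$p\le z-j_1z/N+k\eta z .$$

The Min-Max Theorem allows a maximum over a compact convex set to be exchanged with an infimum over a convex set, when the function is continuous and affine in each argument. It gives

$$\inf_{V\ge0}\Bigl\{Vc_j'+\sum_{h\notin K}\hat H^h(V,Y^h)\Bigr\}
=\inf_{V\ge0}\max_{(p,u)\in\mathcal C}\{p+V(c_j-u)'\}
=\max\{p\mid(p,u)\in\mathcal C,\ u\le c_j\}.$$

Since $k\eta<1/(2N)$, some $V_j$ satisfies Condition 3.

*Proof of (b).* We prove a stronger statement, which is needed again in Section V. Suppose that Conditions 1 and 2 hold. Then for every feasible attack $X$ there is an attainable profile $j$ such that, for all $V\ge0$,

$$H(X,Y)\le\frac{(j_1+5)z}{N}+Vc_j'+\sum_{h\notin K,\ X^h\ne0}\hat H^h(V,Y^h).\tag{1}$$

We move the strategies that are not small into $K$, one at a time. Suppose that the current attack pays at most $z$ within $K$, and that its strategy in some cell $h\notin K$ is not small. Round the payoff of that strategy down to a multiple of $\gamma z$, and its elastic resource uses up to multiples of $\gamma$. This gives a type $\tau$ that it serves.

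By Condition 2, at least $1/\gamma$ key cells can serve $\tau$ with no more of resource 1. One of them currently yields at most $\gamma z$. Replace the strategy in that cell by the one serving $\tau$, and play the null strategy in cell $h$. After this move:

- the use of resource 1 has not risen;
- the use of each other resource has risen by at most $\gamma$;
- the total payoff has fallen by at most $2\gamma z$;
- the payoff within $K$ has risen by at least $(\eta-\gamma)z\ge\eta z/2$.

Through the first $2/\eta+1$ moves, each elastic use is at most $1+2/N+\gamma\le1+3/N$. Condition 1 therefore keeps the payoff within $K$ at or below $z$. This justifies each move, and also shows that there can be at most $2/\eta$ of them.

The final attack has lost at most $4z/N$ in payoff. It uses at most $1+2/N$ of each elastic resource, and only small strategies outside $K$. Let $P$ be its payoff within $K$ and $U_i$ its use of resource $i$ there. Put $j_1=\lfloor NP/z\rfloor$ and $j_i=\lceil NU_i\rceil$ for $i\ge2$. This profile is attainable, and $P\le(j_1+1)z/N$.

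Outside $K$ the final attack uses at most $1-u_j$ of resource 1, and at most $(N+2)/N-(j_i-1)/N$ of resource $i\ge2$. It thus uses at most $c_j$. Its payoff there is at most $Vc_j'$ plus the sum of $\hat H^h(V,Y^h)$ over the cells it attacks, all of which $X$ also attacked. This proves (1). Taking $V=V_j$ proves (b). ∎

## IV. A MULTIPLE LAGRANGE MULTIPLIER METHOD

We now add Assumption 4, keeping $r=1$ for the moment.

The multipliers may be drawn from a short list. Consider the hyperplanes $V_i=0$, together with those on which two strategies of one cell have equal values of $H^h-V(C^h)'$ against some $Y^h$. They divide the orthant into pointed polyhedra. On each of these $\Phi_j$ is a nonnegative affine function of $V_j$, so it is minimized at a vertex. Let $\mathcal V$ be the set of all these vertices. It has polynomial size.

A *frame* consists of:

- a set $K$ of at most $(2/\gamma)^{k+1}$ cells;
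- defenses for those cells that satisfy Condition 1 within $K$;
- a vector $V_j\in\mathcal V$ for each attainable profile.

Given a frame, Conditions 1 and 2 restrict each remaining cell separately. Call the strategies that they permit *admissible*. In a key cell only the prescribed strategy is admissible. We discard frames with no feasible admissible defense.

The condition that certifies optimality is:

4. For every frame there are probabilities $\mu_j$ on the attainable profiles, and a multiplier $W\ge0$, such that
$$\min_{Y\text{ admissible}}\Bigl\{\sum_j\mu_j\Phi_j(Y)+W[B(Y)-b]\Bigr\}>z+\frac{z}{2N}.$$

This minimization separates by cells. It has the form of Pearsall's double Lagrangian, with profiles in place of tactics and a separate price vector for each profile.

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(a) Let $r=1$. If Condition 4 holds, then $v_{3/N}>z$. If it fails, there is a feasible defense with $F(Y)\le(1+6/N)z$. The condition can be tested, and this defense found, in polynomial time.*

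*(b) For fixed $1\le r\le k$ and $\varepsilon>0$, a feasible defense with*
$$F(Y)\le(r+\varepsilon)\,v_\varepsilon$$
*can be found in polynomial time. In particular, with every resource level exact, one obtains $F(Y)\le(k+\varepsilon)v$.*

*Proof of (a).* Suppose that $v_{3/N}\le z$. Theorem 1(a) supplies a frame and a feasible admissible $Y$ with $\Phi_j(Y)\le z+z/(2N)$ for all $j$. Condition 4 then fails.

Conversely, suppose that it fails for some frame. By linear programming duality, the cells have distributions on their admissible strategies with

$$\mathbb E\,B\le b,\qquad \mathbb E\,\Phi_j\le z+z/(2N)\quad\text{for all }j .$$

Apply the Rounding Lemma with $f_0=B$, preserving every $\mathbb E\,\Phi_j$. In each of the at most $(2N)^k$ cells that remain mixed, choose the cheapest strategy in the support. The defense is feasible, and each $\Phi_j$ has risen by at most $(2N)^k\eta z=z/(2N)$. Theorem 1(b) applies with $e=z/N$. There are polynomially many frames, and each requires linear programs of polynomial size.

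*Proof of (b).* First let $r=1$. Whether $v=0$ can be decided by taking, in each cell, the cheapest defense (if any) that makes every payoff zero. Otherwise $v$ is at least the least positive payoff $z_0$ in the tables. Try $z=z_0(1+1/N)^i$ for $i=0,1,\dots$ until Condition 4 fails. This takes polynomially many trials and ends with $z\le(1+1/N)v_{3/N}$. Choosing $N$ large gives the result.

For general $r$, define the *load* of a strategy as its greatest use of a rigid resource. If the load is positive, call the first resource attaining it *critical*. Form the *collapsed problem*, in which the load replaces the $r$ rigid resources.

An attack within the limits of the collapsed problem is within the corresponding limits of the original. Hence collapsing does not increase $v_a$. On the other hand, a feasible attack in the original problem splits by critical resource into $r$ feasible attacks in the collapsed problem, with strategies of zero load placed in any one of them. Hence $F(Y)$ is at most $r$ times its collapsed counterpart. Apply the case $r=1$ to the collapsed problem with accuracy $\varepsilon/r$. ∎

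## V. THE METHOD WITH GRADED DEFENSES AND FEW TACTICS

In this section all $k$ resources are rigid. The factor $k$ can be lowered for problems with two further characteristics:

5. The defenses are *graded*. That is, each $T^h$ is totally ordered, $B^h$ is nondecreasing, and $H^h(X^h,\cdot)$ is nonincreasing for each $X^h$.
6. Each cell has at most $n$ *tactics*, where $1\le n\le k$. Here a tactic is the set of the cell's strategies that have a given critical resource.

Assumption 6 holds, for example, if each cell has $n$ modes of attack, each using the resources in fixed proportions at any intensity. Packing interdiction satisfies both assumptions with $n=1$.

**Theorem 3.** *Let Assumptions 1–6 hold, and put $t=\max\{16,\lceil k^{n/(n+1)}\rceil\}$. For fixed $k$, a feasible defense with*
$$F(Y)\le(t+7\sqrt t+n+5)\,v$$
*can be found in polynomial time.*

We first find a randomized defense and then round it at a quantile. If the result costs too much, we recover the deficit by weakening only those cells whose critical resources lie in a small set. Rounding at different thresholds in different classes goes back to Lovász's treatment of covers in partite hypergraphs [12].

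*Proof.* Fix $z$ and $N$, and put $\bar z=(1+6/N)z$.

**A bound for one critical resource.** Use the frames of the collapsed problem, which has the load as its only resource. Keep only those with $j_1z/N+V_jc_j\le z+z/N$ for every attainable $j$. In such a frame let $V=\min_jV_j$. Define the *charge* $E^h(Y^h)=\hat H^h(V,Y^h)$ outside $K$, and $E^h=0$ in $K$. Charges lie between $0$ and $z$.

Since $\hat H^h$ is nonincreasing in $V$, inequality (1) gives

$$H(X,Y)\le\bar z+\sum_{h:\,X^h\ne0}E^h(Y^h)\tag{2}$$

for every admissible defense and every attack of total load at most $1$.

**A randomized defense.** In each frame, seek distributions $\nu^h$ on the admissible strategies such that

$$\mathbb E\,B\le b,\qquad \mathbb E\sum_hE^h\le2z,\qquad \mathbb E\,H(X,\cdot)\le z\ \text{ for every feasible attack }X.\tag{3}$$

If $v\le z$, Theorem 1(a) shows that an optimal defense solves (3) in some frame.

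The last family of constraints can be separated approximately by the method of Frieze and Clarke [9]. Guess the $k(N+1)$ best-paying cell strategies of the attack that maximizes $\mathbb E\,H(X,\cdot)$, or all of them if there are fewer. In the other cells permit only strategies that pay no more than the least of these. Solve the linear relaxation, and play the null strategy in the at most $k$ mixed cells of a basic solution. At most a fraction $1/(N+1)$ of the maximum is lost.

With this procedure the ellipsoid method [10] ends in polynomial time. It either shows that (3) has no solution, or finds distributions satisfying (3) with $\bar z$ in place of the last $z$. Suppose that it finds them.

For $0<\theta\le1$, let $Y^h(\theta)$ be the least strategy $y$ with $\nu^h\{Y^h\le y\}\ge\theta$. If $\theta$ is uniform, $Y^h(\theta)$ has distribution $\nu^h$. By Assumption 5, $\theta H^h(X^h,Y^h(\theta))\le\mathbb E\,H^h(X^h,\cdot)$. Therefore

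$$F(Y(\theta))\le\bar z/\theta.\tag{4}$$

The cost $\beta(\theta)=B(Y(\theta))$ is nondecreasing, and its integral over $(0,1]$ is at most $b$. If $\beta(1/t)\le b$, we return $Y(1/t)$, whose payoff is at most $t\bar z$.

**Recovering the deficit.** Suppose instead that $\beta(1/t)>b$. Put $M=\lceil\sqrt t\rceil$, so that $4\le M\le t$. We start from $Y(1/M)$, whose deficit is $\Delta=\beta(1/M)-b>0$.

To *weaken* a cell is to give it the defense $Y^h(\theta)$ with $\theta$ uniform on $(0,1/t]$. Let $d^h\ge0$ be the expected saving from doing so, and $e^h$ the expected charge afterward. By (3), $\sum_he^h\le2tz$.

Let $\beta_0$ be the mean of $\beta$ on $(0,1/t]$. Since $\beta>b$ on $[1/t,1/M]$,

$$0\ge\int_0^1(\beta(\theta)-b)\,d\theta\ge\frac{\beta_0-b}{t}+\Bigl(1-\frac1M\Bigr)\Delta .$$

Thus $\sum_hd^h=\beta(1/M)-\beta_0\ge b-\beta_0\ge t(1-1/M)\Delta$. It follows that

$$\sum_h\Bigl(d^h-\frac{\Delta e^h}{2Mz}\Bigr)\ge t\Bigl(1-\frac2M\Bigr)\Delta.\tag{5}$$

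Enlarge each cell's set of critical resources to exactly $n$ elements. Draw a uniformly random set $R$ of

$$s=\min\{k,\ \lceil t(1+4/M)\rceil+n-1\}$$

resources. Say that a cell is *covered* if its set lies in $R$. Every cell is covered with the same probability $\psi=\binom sn/\binom kn$. If $s<k$, then $t^{n+1}\ge k^n$ gives

$$\psi\ge\Bigl(\frac{s-n+1}{k}\Bigr)^n\ge\frac{1+4/M}{t}.$$

If $s=k$, then $\psi=1$. In both cases $\psi\,t(1-2/M)\ge1$, because $M\ge4$.

Averaging (5) shows that, for some $R$, the totals $d_R$ and $e_R$ over covered cells satisfy $d_R-\Delta e_R/(2Mz)\ge\Delta$. We find this $R$ by enumeration. Then

$$\alpha:=\Delta/d_R\le1,\qquad \alpha e_R\le2Mz .$$

Weaken each covered cell with probability $\alpha$. The expected cost is now exactly $b$, and the expected total charge of the weakened cells is at most $2Mz$. Apply the Rounding Lemma with $f_0=B$ and with this total charge as $f_1$. For this purpose an option records both the defense and whether the cell was weakened. In the one cell that may remain mixed, take the cheapest option. We obtain a feasible admissible defense $Y$ whose weakened cells have total charge at most $(2M+1)z$.

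**The payoff.** Consider any feasible attack on $Y$. By (4), it gains at most $M\bar z$ in the cells that were not weakened. In the weakened cells it splits by critical resource into at most $s$ attacks on disjoint sets of cells, each of load at most $1$. By (2), it gains at most $s\bar z+(2M+1)z$ there. Hence

$$F(Y)\le(s+3M+1)\bar z\le(t+7\sqrt t+n+4)\bar z .$$

Search over $z$ as in Theorem 2, treating $v=0$ as before. The first success has $z\le(1+1/N)v$. Choosing $N$ large enough in terms of $k$ completes the proof. ∎

## VI. ON THE LIMITS OF ANY METHOD

We need two known hardness results. A *projection game* is a bipartite graph with sides $U$ and $U'$, a finite alphabet for each side, and a map $\pi_e$ from the first alphabet to the second for each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to that of $w$. The *value* of the game is the largest fraction of edges that can be satisfied. The game is *unique* if every $\pi_e$ is a bijection.

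The PCP theorem and Raz's theorem [16] give the following. For each $\zeta>0$ there are fixed alphabets for which it is NP-hard to distinguish projection games of value $1$ from those of value at most $\zeta$.

The second result is a case of this statement.

**Statement U($\kappa$).** *For each $\zeta>0$ there is a fixed alphabet such that, for unique games regular on the side $U$, it is NP-hard to distinguish between two cases: some labeling satisfies all the edges at a fraction at least $\kappa-\zeta$ of the vertices of $U$; or the value is at most $\zeta$.*

Bhangale and Khot [1] proved U($1/2$) from the 2-to-2 Games Theorem. Khot and Regev [11] showed that the Unique Games Conjecture implies U($1$).

**Theorem 4.** *Fix $k\ge2$, with all resources rigid.*

*(a) For problems satisfying Assumptions 1–4 and 6 with $n=1$, it is NP-hard to distinguish $v\le1$ from $v\ge k$.*

*(b) Let $\kappa=1/2$, or assume the Unique Games Conjecture and let $\kappa=1$. Suppose that $1\le n\le k$, $2\le t\le k$, and*
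$$\binom{t-1}{n}\Big/\binom kn<\frac\kappa t .$$
*For problems satisfying Assumptions 1–6, it is NP-hard to distinguish $v\le1$ from $v\ge t$.*

Both reductions use the same resource vectors. Take a polynomially long list of *tags*, numbered $\ell=1,2,\dots$, and put $\epsilon_\ell=(2k)^{-\ell}$. The *salvo* $(\ell,i)$ uses $1-(k-1)\epsilon_\ell$ of resource $i$ and $\epsilon_\ell$ of every other resource. Its critical resource is $i$.

A collection of salvos is feasible exactly when they have one tag and distinct critical resources. Such a collection clearly uses at most $1$ of each resource. Two salvos with the same critical resource each use more than half of it. Finally, if $\ell<\tilde\ell$ and $i\ne\tilde\imath$, the salvos $(\ell,i)$ and $(\tilde\ell,\tilde\imath)$ use $1-(k-1)\epsilon_{\tilde\ell}+\epsilon_\ell>1$ of resource $\tilde\imath$.

*Proof of (a).* The construction is in the manner of Feige's several-prover reduction [7]. Take a projection game with $\zeta<1/k^2$. There is a cell $(u,i)$ for each $u\in U$ and each resource $i$. Its defenses are the labels of $u$, all free of cost, and $b=0$.

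A tag consists of a vertex $w\in U'$, edges $e_1,\dots,e_k$ at $w$, and a map $\phi$ from the labels of $w$ to $\{1,\dots,k\}$. Cell $(u,i)$ offers the salvo with this tag and critical resource $i$ whenever $u$ is an end of $e_i$. Against the label $y$, the salvo pays $1$ if $\phi(\pi_{e_i}(y))=i$, and $0$ otherwise.

If the game has value $1$, defend according to a satisfying labeling. For each tag only one critical resource can pay, so $v\le1$.

If the value is at most $\zeta$, consider any defense. It gives $k$ labelings of $U$. Choose $w$ in proportion to its degree and $e_1,\dots,e_k$ independently at $w$, and project the $i$th labeling along $e_i$. Any two projections agree with probability at most $\zeta$, since one of them may be regarded as a random labeling of $U'$. For some choice, therefore, all $k$ projections differ. A suitable $\phi$ then makes all $k$ salvos pay. ∎

For part (b) we need a lemma on graphs. Its proof adapts the biased long code arguments of Dinur and Safra [5] and Khot and Regev [11] from edges to cliques.

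**Clique Lemma.** *Assume U($\kappa$), where $\kappa$ is $1/2$ or $1$, and fix $t\ge2$ and $\xi>0$. For graphs with rational vertex weights totaling $1$, it is NP-hard to distinguish between two cases: some independent set has weight at least $\kappa/t-\xi$; or every set of weight at least $\xi$ contains a clique of $t$ vertices.*

*Proof.* Write $P_q$ for the distribution on subsets of the alphabet that includes each letter independently with probability $q$. The *total influence* of a family of subsets is the expected number of letters whose addition or removal changes membership in the family. We use two theorems.

- Russo's formula [17] says that, for an increasing family $\mathcal F$, the derivative of $P_q(\mathcal F)$ in $q$ equals the total influence.
- Friedgut's theorem [8] says that a family of total influence at most $I$ agrees, outside an event of $P_q$-probability at most $\omega$, with a family determined by at most $Q$ letters. For $q$ in a fixed compact subinterval of $(0,1)$, the bound $Q$ depends only on $I$ and $\omega>0$.

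Fix a positive rational $p<1/t$ with $\kappa p\ge\kappa/t-\xi/2$. Take a game from U($\kappa$), with $\zeta\le\xi/2$ to be chosen below. Replace each vertex of $U$ by $\lceil4t/\xi\rceil$ copies. This preserves regularity and both cases. It also ensures that any $t$ vertices of $U$ account for at most a fraction $\xi/4$ of the edges at any $w\in U'$.

The graph has a vertex $(u,x)$, of weight $P_p(x)/|U|$, for each $u\in U$ and each subset $x$ of the alphabet. For $u\ne\tilde u$, join $(u,x)$ to $(\tilde u,\tilde x)$ if there are edges $e=(u,w)$ and $\tilde e=(\tilde u,w)$ for which $\pi_e(x)$ and $\pi_{\tilde e}(\tilde x)$ are disjoint.

In the first case of U($\kappa$), take the vertices $(u,x)$ such that all edges at $u$ are satisfied and $x$ contains the label of $u$. They form an independent set of weight at least $(\kappa-\zeta)p\ge\kappa/t-\xi$.

Now suppose that a set $D$ of weight at least $\xi$ contains no $t$-clique. We show that the value of the game is bounded below independently of $\zeta$. Let $\mathcal F_u$ be the increasing family generated by the sets $x$ with $(u,x)\in D$. Call $u$ *heavy* if $P_p(\mathcal F_u)\ge\xi/2$. At least a fraction $\xi/2$ of $U$ is heavy.

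Let $u$ be heavy. By Russo's formula, the total influence of $\mathcal F_u$ is at most $(1/t-p)^{-1}$ for some $q\in[p,1/t]$. Apply Friedgut's theorem with $\omega<\xi/2$ so small that $\omega/(\xi/2-\omega)<1/(2t)$. We obtain a set $J_u$ of at most $Q$ letters, and a setting of those letters under which $\mathcal F_u$ has conditional probability above $1-1/(2t)$. Since the family is increasing, the indicator $f(y)$ of the event $y\cup J_u\in\mathcal F_u$ has mean above $1-1/(2t)$ under $P_{1/t}$.

Call a set $Z$ of at most $tQ$ letters *harmful* if conditioning on $y\cap Z=\emptyset$ lowers this mean by more than $1/(2t)$. For disjoint harmful sets, the standardized indicators of these events are orthonormal. Each has squared inner product with $f$ at least

$$(1-1/t)^{tQ}/(4t^2)\ge4^{-Q-1}t^{-2}.$$

By Bessel's inequality, a maximal disjoint collection of harmful sets has at most $4^{Q+1}t^2$ members. Add their letters to $J_u$ to form $J_u^+$. Its size is at most a constant $Q^+$ that depends only on $t$, $p$ and $\xi$. For every $Z$ of at most $tQ$ letters disjoint from $J_u^+$,

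$$P_{1/t}\{y\mid(y\setminus Z)\cup J_u\in\mathcal F_u\}>1-1/t.\tag{6}$$

Call a collection of edges at $w$ *separated* if they come from distinct heavy vertices and their sets $\pi_e(J_u^+)$ are pairwise disjoint. Suppose that $e_a=(u_a,w)$, $a=1,\dots,t$, were separated. Assign the letters independently and uniformly to parts $y_1,\dots,y_t$, and put

$$x_a=\pi_{e_a}(J_{u_a})\cup\Bigl(y_a\setminus\bigcup_{g\ne a}\pi_{e_g}(J_{u_g})\Bigr).$$

These sets are pairwise disjoint. By (6) and a union bound, some assignment has $\pi_{e_a}^{-1}(x_a)\in\mathcal F_{u_a}$ for every $a$. Passing to generating subsets gives a $t$-clique in $D$, a contradiction.

A maximal separated collection at $w$ therefore has fewer than $t$ edges. Let $L_w$ be the union of their sets $\pi_e(J_u^+)$, so that $|L_w|\le tQ^+$. Every edge from a heavy vertex to $w$ either shares its end in $U$ with a member of the collection, or has $\pi_e(J_u^+)\cap L_w\ne\emptyset$. By regularity, the latter holds for at least a fraction $\xi/2-\xi/4$ of all edges.

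Label each heavy $u$ at random from $J_u^+$ and each $w$ at random from $L_w$, using an arbitrary label where there is none to draw. The expected fraction of satisfied edges is at least $\xi/(4t(Q^+)^2)$. Choosing $\zeta$ below this number proves the lemma. ∎

*Proof of Theorem 4(b).* Put $\varphi=\binom{t-1}{n}/\binom kn$. Choose a rational $\xi>0$ with $\varphi+2\xi\le\kappa/t$, and take a graph from the Clique Lemma.

There is a cell $(a,A)$ for each vertex $a$ and each set $A$ of $n$ resources. It may be left open at no cost, or closed at a cost equal to the weight of $a$ divided by $\binom kn$. The budget is $1-\kappa/t+\xi$.

A tag is a $t$-clique together with an assignment of distinct resources to its vertices. If a tag assigns to $a$ a resource $i\in A$, the cell $(a,A)$ offers the salvo with that tag and critical resource $i$. The salvo pays $1$ if the cell is open and $0$ if it is closed. Assumptions 1–6 hold.

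In the first case of the lemma, leave open exactly the cells whose vertices lie in the independent set. This defense is feasible. Each tag contains at most one such vertex, so its paying salvos all have the same critical resource. Hence $v\le1$.

In the second case, consider any feasible defense. Let $D$ consist of the vertices $a$ for which the sets $A$ of the open cells $(a,A)$ together contain at least $t$ resources. Any other vertex has at most a fraction $\varphi$ of its cells open. The closing costs of the open cells total at least $\kappa/t-\xi$, so $D$ has weight at least $\kappa/t-\xi-\varphi\ge\xi$.

Thus $D$ contains a $t$-clique. Each of its vertices has at least $t$ resources available in open cells, so distinct resources can be assigned to them one after another. The resulting tag gives a feasible attack that pays $t$. ∎

**Corollary.** *Suppose that P ≠ NP.*

*(a) Under Assumptions 1–4, with $r$ rigid resources, no polynomial-time method guarantees a factor below $r$ in the sense of Theorem 2(b). This remains true if the defenses are graded, or if each cell has one tactic.*

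*(b) Under Assumptions 1–6, with all resources rigid, let $\rho(k,n)$ be the infimum of the factors that can be guaranteed in polynomial time. As $k\to\infty$, uniformly in $1\le n\le k$,*
$$\bigl(2^{-1/(n+1)}-o(1)\bigr)k^{n/(n+1)}\le\rho(k,n)\le(1+o(1))\,k^{n/(n+1)}.$$
*Under the Unique Games Conjecture, $\rho(k,n)=(1+o(1))\,k^{n/(n+1)}$.*

*Proof.* In the problems constructed above, a feasible attack has at most $k$ salvos. So $F(Y)$ can be computed in polynomial time, and a better factor would distinguish the two cases of Theorem 4.

Part (a) is trivial for $r=1$. For $r\ge2$, apply Theorem 4(a) with $r$ resources, or Theorem 4(b) with $r$ resources and $t=n=r$. Then add unused elastic resources.

The lower bounds in (b) follow by taking $t=\lfloor(\kappa k^n)^{1/(n+1)}\rfloor$, since

$$\binom{t-1}{n}\Big/\binom kn<(t/k)^n\le\kappa/t .$$

For the upper bound use Theorem 3 when $n\le k^{1/4}$. For larger $n$ use Theorem 2, noting that $k^{1/(n+1)}\to1$ uniformly in that range. ∎

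## VII. TWO SHELTER DEPLOYMENT PROBLEMS

In Pearsall's ABM/shelter problem, city $h$ has population $P^h$ and receives $Y_1^h$ interceptors and $Y_2^h$ shelters. An attack with $X^h$ warheads pays

$$(P^h-Y_2^h)^+\bigl[1-\exp\{-s^h(X^h-Y_1^h)^+\}\bigr],$$

where $x^+=\max\{x,0\}$. Each player has one resource. Pearsall could claim only local solutions, and only for the relaxed problem.

Theorem 1 applies to this model as it stands. If allocations are whole numbers and the payoffs are tabulated as rational numbers, Theorem 2 applies with $k=r=1$. It gives a deployment within a factor $1+\varepsilon$ of the global optimum, for exactly the stated budget and arsenal.

A second problem shows that even an exact solution of the relaxed problem can be a poor defense. Let $k$ be even, and take $k$ pairs of cities, each city worth $1$. Destroying the first city of pair $i$ takes the whole stock of resource $i$. Destroying the second takes that stock together with $1/k^2$ of every other resource. The defender can shelter $k$ cities completely.

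Suppose that $s$ pairs contain an unsheltered city. An attacker who may mix gains at most $s$. He gains at least $sk/(k+1)>s-1$ by attacking one unsheltered city in each such pair with probability $k/(k+1)$. Every solution of the relaxed problem therefore minimizes $s$, and leaves $k/2$ whole pairs exposed. In actual play the attacker then destroys $k/2$ cities.

Sheltering the first city of every pair instead holds the loss to $1$. The relaxed solution is thus wrong by a factor $k/2$, on a problem for which Theorem 3 guarantees $(1+o(1))\sqrt k$.

## VIII. CONCLUDING REMARKS

Four limitations of these results should be noted.

1. The conditions are necessary and sufficient only up to a tolerance. For a polynomial-time method some tolerance in the payoff is unavoidable unless P = NP, by [2]. Theorem 4 shows that accuracy $1+\varepsilon$ also requires a tolerance in all but one of the offense resource levels.

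2. Theorems 2 and 3 allow one defense budget. With two exact budgets and arbitrary cells, no finite factor can be guaranteed unless P = NP. If cell $h$ can be closed by paying $a_h$ from either budget, and each budget is $\frac12\sum_ha_h$, then deciding whether $v=0$ is the Partition problem.

3. The lower bounds use cells with many strategies, whose resource proportions vary within a tactic. They are not lower bounds for packing interdiction, or for a bounded number of attack modes with fixed proportions.

4. The number of frames is a polynomial whose degree grows rapidly with $k$ and $1/\varepsilon$. The theorems establish what can be guaranteed in polynomial time, but the method as stated is not a practical algorithm.
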